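# A Moment Problem Sets the Information Cost of Precise Nonlinear Control in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holding a noisy system near a target requires information, at a rate no smaller than its passive entropy rate. Here we ask which features of a nonlinear force make precise control cost more than this bound, and by how much. We give the answer, in the limit of small mean-squared error $s$, for a one-dimensional Brownian particle under unrestricted additive control with arbitrary memory. The force may be any smooth function obeying mild growth conditions. Its Taylor coefficients at the target define a sequence of Hankel determinants. If the first nonpositive determinant is negative, the excess information rate is asymptotic to an explicit positive constant times $s^5,s^6,s^8,s^{10},\dots$, according to the index of that determinant. If all are positive, the excess vanishes faster than every power of $s$. The passive entropy bound is therefore accurate to $O(s^5)$ throughout this class, although probabilistic time reversal can waste information at order $s$. For the standard double well, the unavoidable excess is $(8+o(1))s^5$.

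---

A feedback controller can remove entropy from a system only by acquiring information about it [1]. For linear Gaussian systems with quadratic costs, the resulting tradeoff between information and performance is known exactly [2,3]. For linear systems with other noise, explicit bounds are available [4].

Nonlinear systems are less well understood. Their communication cost is governed by a minimization of directed information over entire histories [5]. Beyond the linear Gaussian case, this problem has been reduced to a fixed size for plants whose next state depends only on the last action [6].

Leighton, Betancourt, Emonet, Machta, and Abbott recently bounded the information rate of steady-state control by the passive entropy rate, and used the bound to compute performance–information frontiers [7]. For state-independent dynamics they attain it by probabilistic time reversal. For state-dependent forces they conjecture that time reversal is near-optimal, and bound its excess by a multiple of the variance of the force. This leaves undetermined how much of the excess is due to the protocol, and how much no controller can avoid.

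In this Letter, we compute the unavoidable part for mean-square localization in one dimension, in the high-precision limit. It is set by the first order at which the Taylor coefficients of the force fail to be the moments of a positive measure. We prove a lower bound for controllers with arbitrary memory, and construct protocols that match it, including the constant.

*Information Cost of Precise Control.—* Consider a particle with passive dynamics

$$dx^p=F(x)\,dt+\sqrt2\,dW,\qquad -C(1+x^2)\le F'(x)\le C. \tag{1}$$

We assume that $F$ is smooth and that each of its derivatives grows at most polynomially. The target is $x=0$.

As in the derivation in Ref. [7], control and passive updates alternate. A *protocol* consists of an interval $\tau>0$ and a stationary sequence of states and actions $(x_k,x^c_k)$. At time $k\tau$ the state moves from $x_k$ to $x_k+x^c_k$, which we require to have a finite fourth moment. It then follows Eq. (1) for a time $\tau$, with noise independent of the past. Actions may be random and may depend on the entire past. The information rate is the transfer entropy rate

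$$\dot I=\tau^{-1}I[x^c_0;x_{\le0}\mid x^c_{<0}]. \tag{2}$$

Let $\dot I_{\min}(s)$ be its infimum over all protocols, with any $\tau$, whose continuous-time average of $x^2$ is at most $s$.

The passive entropy rate of a density $\pi$ is

$$\dot S_p[\pi]=\int\frac{(\pi')^2}{\pi}+\langle F'\rangle_\pi . \tag{3}$$

The frontier of Ref. [7] is $\dot S_{\min}(s)=\inf\{\dot S_p[\pi]:\langle x^2\rangle_\pi\le s\}$. To compare the two, define

$$\mu_j=jF^{(j-1)}(0),\qquad \Delta_n=\det[\mu_{i+j+4}]_{i,j=0}^{n},\qquad \Delta_{-1}=1. \tag{4}$$

**Theorem.** *Under the assumptions above, let $n\ge0$ be the least index with $\Delta_n\le0$. As $s\to0$,*

$$
\dot I_{\min}(s)-\dot S_{\min}(s)=
\begin{cases}
\left(\dfrac{|F'''(0)|^3}{27}+o(1)\right)s^5, & n=0,\\[3mm]
\left(\dfrac{|\Delta_n|^3\,\Delta_{n-2}}{27(n+2)^4(2n+2)!\,\Delta_{n-1}^4}+o(1)\right)s^{2n+4}, & n\ge1.
\end{cases}\tag{5}
$$

*If every $\Delta_n$ is positive, the difference is $O(s^p)$ for every $p$.*

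The leading term does not involve $F(0)$, $F'(0)$, or $F''(0)$. In particular, it is the same for stable and unstable targets with the same higher derivatives. The proof is given in End Matter and the Supplementary Information (SI).

*Optimal Protocols at High Precision.—* The determinants have a simple origin. An additive controller can translate a distribution, and it can undo random translations without waste by reversing them [7] (see also Ref. [8]). It should therefore look for a state-independent random walk that acts on the target density $\rho$ in the same way as the passive dynamics. A static analogue is the deconvolution condition for tightness of the Shannon lower bound [9].

Rescale space by $\sigma\sim\sqrt s$ and time by $\sigma^2$. The Fokker–Planck operator then acts on the optimal density as (SI Sec. II)

$$L^*\rho\simeq\sum_j\frac{m_j}{j!}(-\partial)^j\rho,\qquad m_2\simeq2,\qquad m_j\simeq\sigma^j\mu_j\quad(j\ge3). \tag{6}$$

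The $m_j$ would have to be the jump moments of the walk. Jump moments obey positivity constraints, as in Pawula's theorem [10]. Since $m_2$ is comparatively large, the constraints that survive are those on the Hankel matrices in Eq. (4).

When a constraint fails, a walk with correlated steps can supply the missing negative cumulant. The controller must then remember its own actions. Its belief about the state fluctuates with this memory, and the fluctuation costs information.

For $n=0$ the essential memory in our protocol is one bit. The controller drifts one way, kicks back, and reverses direction. For $n\ge1$ the memory is a leaky integral of the controller's recent small kicks. SI Sec. IV constructs both protocols, and SI Sec. V shows that no protocol has a smaller leading-order excess.

*Localizing a Particle in a Double Well.—* The one-dimensional analogue of the Mexican hat of Ref. [7] has $F=x-x^3$. The Cramér–Rao inequality gives $\dot S_{\min}=1/s+1-3s$. Since $F'''=-6$,

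$$\dot I_{\min}(s)=\frac1s+1-3s+8s^5+o(s^5). \tag{7}$$

The passive entropy frontier is thus strictly unattainable for all small $s$.

It is nevertheless much more accurate than time reversal suggests. The guarantee of Ref. [7] for that protocol is an excess of at most $\frac14\mathrm{Var}_\rho F$, which here is asymptotic to $s/4$. Losses of this order do occur. For $F=-x$, the exact rate in SI Sec. VI of Ref. [7] gives a time-reversal excess of $s/8+O(s^2)$.

*Pendulums, Traps, and Poles.—* An overdamped pendulum held upright has $F=\sin x$, with excess asymptotic to $s^5/27$. Held at the bottom it has $F=-\sin x$, so $\Delta_0=4$ and $\Delta_1=-24$. The excess is then asymptotic to $s^6/972$. A Gaussian optical trap, $F=-xe^{-x^2/2}$, gives $125s^6/108$.

A force equal to $1/(1-x)$ near the target has $\mu_j=j!$. These are the moments of the exponential distribution, so every determinant is positive and the bound is accurate to all orders. Since finitely many Taylor coefficients can be prescribed freely, every exponent in Eq. (5) occurs.

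*Discussion.—* We have shown that a classical moment problem determines how closely precise one-dimensional control can approach the passive entropy bound. The protocols that achieve this limit time-reverse a surrogate random walk instead of the passive dynamics.

The result is asymptotic, and it assumes full observation and unrestricted actuation. When the first nonpositive determinant is zero, Eq. (5) gives only a little-$o$ estimate. Our protocols for finite $n$ use memory, but we have not proved that memory is necessary. In higher dimensions, Hankel positivity alone does not settle the corresponding moment problem, and the analogue of Eq. (5) remains open.

## End Matter

Here we derive two inequalities obeyed by every protocol with $\dot I<\infty$. Let $\pi_t$, for $0\le t\le\tau$, be the law of the state a time $t$ after the action $x^c_0$, conditioned on $x^c_{\le0}$. We call it the belief. An overline denotes the average over $t$ and over the control history.

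The first inequality is the bound of Ref. [7] applied to beliefs, in the spirit of entropy balances for filters [11]:

$$\dot I\ge\overline{\dot S_p[\pi_t]}. \tag{8}$$

To prove it, approximate Eq. (1) by alternating short periods of deterministic flow and free diffusion. The flow changes the entropy $S$ at rate $\langle F'\rangle$. Diffusion changes it at a rate equal to the Fisher information, by de Bruijn's identity [12].

As the periods shrink, the laws converge weakly to $\pi_t$, with bounded fourth moments. Under this convergence $\langle F'\rangle$ is continuous, entropy is upper semicontinuous, and Fisher information is lower semicontinuous. Hence

$$S[\pi_\tau]-S[\pi_0]\ge\int_0^\tau\dot S_p[\pi_t]\,dt$$

whenever $S[\pi_0]$ is finite. The same splitting and the entropy power inequality [12] give $S[\pi_\tau]\ge\frac12\ln(4\pi e\tau)-\int_0^\tau\langle|F'|\rangle_{\pi_t}dt$. Thus $\mathbb E S[\pi_\tau]$ is finite.

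Translation preserves entropy, so stationarity gives

$$\tau\dot I\ge I[x_0^c;x_0\mid x^c_{<0}]=\mathbb E S[\pi_\tau]-\mathbb E S[\pi_0].$$

This proves Eq. (8).

The second inequality expresses the restriction to translations. Let $\mathcal F$ be a translation-invariant family of smooth functions, bounded in $C^2$, for which $\Theta[\pi]=\min_{f\in\mathcal F}\langle f\rangle_\pi$ is attained. Then $\Theta$ is concave and translation invariant.

The law of $x_0$ given $x^c_{<0}$ is a mixture of translates of the possible beliefs $\pi_0$. Jensen's inequality, used as in Blackwell's comparison of experiments [13], and stationarity therefore give $\mathbb E\Theta[\pi_\tau]\ge\mathbb E\Theta[\pi_0]$. Since $t\mapsto\Theta[\pi_t]$ is Lipschitz,

$$\overline{\Gamma}\ge0,\qquad \Gamma\equiv\frac{d}{dt}\Theta[\pi_t]=\langle Lf\rangle_{\pi_t}. \tag{9}$$

Here $L$ is the passive generator and $f$ is any minimizer for $\pi_t$. The last equality holds at every point of differentiability, because $\langle f\rangle_{\pi_{t'}}-\Theta[\pi_{t'}]$ is nonnegative and vanishes at $t'=t$.

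---

# Supplementary Information

## I. Scaling and Notation

For small $\sigma>0$, put $y=x/\sigma$ and measure time in units of $\sigma^2$. This multiplies all rates by $\sigma^2$, and gives $L=\partial^2+F_\sigma\partial$ with $F_\sigma(y)=\sigma F(\sigma y)$.

We write $z=-\partial_y$, so that $e^{hz}\pi=\pi(\cdot-h)$. We also write $g^{[j]}=g^{(j)}/j!$ and $\ell=\ln(1/\sigma)$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Positive constants $c,C$ are independent of $\sigma$ and may change between lines. The limit $\sigma\to0$ is taken with auxiliary parameters such as $\epsilon$ fixed.

Following the Schrödinger mapping of Ref. [7], let $\psi>0$ be the normalized ground state of

$$H=-4\partial^2+y^2+F_\sigma',$$

with energy $E$. Put $\rho=\psi^2$. Then

$$\mathcal D[\pi]\equiv\dot S_p[\pi]+\langle y^2\rangle_\pi-E=\langle\sqrt\pi,(H-E)\sqrt\pi\rangle=\int\pi\,[(\ln(\pi/\rho))']^2. \tag{S1}$$

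Since $|F_\sigma'|\le C\sigma^2(1+y^2)$, the form $H$ lies between $(1\pm C\sigma^2)$ times the harmonic oscillator, whose eigenvalues are $4j+2$. The resolvents therefore converge in norm, $E=2+O(\sigma^2)$, and the spectral gap exceeds $3$. In particular, $\rho$ satisfies a uniform Poincaré inequality. We also have $\langle y^2\rangle_\pi\le C(1+\mathcal D[\pi])$.

ODE comparison in $H\psi=E\psi$ gives $\rho\le Ce^{-cy^2}$ and $|\rho'/\rho|\le C(1+|y|)$. Differentiating that equation bounds every higher derivative of $\ln\rho$ by a polynomial, uniformly in $\sigma$. All moments of $\rho$ tend to those of the standard Gaussian.

The function $s(\sigma)=\sigma^2\langle y^2\rangle_\rho$ is continuous and asymptotic to $\sigma^2$, so it takes every small value. At $s=s(\sigma)$, Eq. (S1) shows that the scaled frontier is $E-\langle y^2\rangle_\rho$.

For finite $n$, set $N=2n+3$ and $A=-\Delta_n/\Delta_{n-1}$. For $n\ge1$, set $B=\Delta_{n-2}/\Delta_{n-1}$. Define

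$$
(\omega,C_n)=\begin{cases}\left(\sigma^6,\ A^3/1728\right),&n=0,\\[1mm]
\left(\sigma^{N+2},\ \dfrac{BA^3}{27(n+2)^4(N-1)!}\right),&n\ge1.\end{cases}\tag{S2}
$$

Equation (5) says that the scaled gap equals $(C_n+o(1))\omega^2$.

## II. Jump Moments of the Passive Dynamics

Here we make Eq. (6) precise. For a function with zero integral, let $\|f\|_*^2=\int(\int_{-\infty}^yf)^2/\rho\,dy$.

**Lemma 1.** *For each fixed $p\ge2$ there are numbers $m_j=2\cdot\mathbf 1_{j=2}+\sigma^j(\mu_j+O(\sigma^2))$ such that*

$$\Big\|L^*\rho-\sum_{j=1}^p\frac{m_j}{j!}z^j\rho\Big\|_*=O(\sigma^{p+1}).$$

*Proof.* Say that a $\sigma$-dependent function belongs to $\mathcal O_\alpha$ if, for every $k\ge0$, its $k$th derivative is $O(\sigma^{\alpha+k})$ in every $L^q(\rho)$ with $q<\infty$. Then $\mathcal O_\alpha\mathcal O_\beta\subset\mathcal O_{\alpha+\beta}$ and $\sigma y\in\mathcal O_0$.

We first show that $\gamma=\rho'/\rho+y$ lies in $\mathcal O_3$. The ground-state equation reads

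$$2\gamma'=2y\gamma-\gamma^2+F_\sigma'+2-E. \tag{S3}$$

Differentiating $k+1$ times gives

$$\Big(\partial^2+\frac{\rho'}{\rho}\partial-k-1\Big)\gamma^{(k)}=\frac12F_\sigma^{(k+2)}-\sum_{j=1}^k\binom kj\gamma^{(j)}\gamma^{(k+1-j)}.$$

For even $q$, multiply by $\rho\,(\gamma^{(k)})^{q-1}$ and integrate by parts. This bounds $\|\gamma^{(k)}\|_q$ by the $L^q(\rho)$ norm of the right-hand side.

The case $k=0$ gives $\gamma=O(\sigma^3)$. Equation (S3) then gives $\gamma'=O(\sigma^2)$, and the case $k=1$ improves this to $O(\sigma^4)$. For $k\ge2$, induction makes every term on the right $O(\sigma^{k+3})$, except a multiple of $\gamma'\gamma^{(k)}$. Starting from $\gamma^{(k)}=O(1)$, each use of the bound and Hölder's inequality gains a factor $\sigma^4$ in that term. Thus $\gamma\in\mathcal O_3$.

Let $T_j=z^j\rho/\rho=(y-\gamma-\partial)^j1$. By induction, $\sigma^jT_j-(\sigma y)^j\in\mathcal O_2$.

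Given $f\in\mathcal O_\alpha$, choose a polynomial of degree below $p$ whose derivatives of orders $0,\dots,p-1$ have the same $\rho$-means as those of $f$. Its $y^j$ coefficient is $O(\sigma^{\alpha+j})$. By $p$ uses of the Poincaré inequality, it differs from $f$ by $O(\sigma^{\alpha+p})$ in $L^2(\rho)$. Replacing each $y^j$ by $T_j$ leaves a further remainder in $\mathcal O_{\alpha+2}$, to which the same step applies.

Start with the Taylor polynomial of $F_\sigma$ and iterate finitely often. This gives, in $L^2(\rho)$,

$$F_\sigma=\sum_{j<p}\sigma^{j+1}\Big(\frac{F^{(j)}(0)}{j!}+O(\sigma^2)\Big)T_j+O(\sigma^{p+1}).$$

The lemma follows from $L^*\rho=z^2\rho+z(F_\sigma\rho)$. ∎

We use Lemma 1 with $p=4N$.

## III. Reversing a Surrogate Random Walk

Here $\sigma$ is fixed. A surrogate walk has finitely many memory states $m$, each with a diffusivity $\theta_m>0$ and a drift $\beta_m$. It also has finitely many transitions $e:m\to m'$, each with a rate $q_e>0$ and a displacement $h_e$. We allow $m'=m$. Let $p_m>0$ be a stationary law for the memory.

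Attach to each $m$ a smooth positive density $\pi_m$ that equals $\rho$ outside a bounded set. Define the residual $v_m$, with $v_m\pi_m$ vanishing at infinity, by

$$L^*\pi_m=(\theta_mz^2+\beta_mz)\pi_m+\sum_{e:m\to m'}q_e(e^{h_ez}\pi_{m'}-\pi_m)+(v_m\pi_m)'. \tag{S4}$$

**Lemma 2.** *There are protocols with $\tau\to0$ whose mean-squared errors tend to $\sum_mp_m\langle y^2\rangle_{\pi_m}$, and for which*

$$\limsup\dot I\le\sum_mp_m\Big(\dot S_p[\pi_m]+\frac{\langle v_m^2\rangle_{\pi_m}}{4\theta_m}\Big). \tag{S5}$$

*Proof.* In state $m$, let the controller apply noise of diffusivity $\theta_m$ and the force

$$F^c_m=2\theta_m\pi_m'/\pi_m-\beta_m+v_m.$$

Let it kick by $-h_e$ and move to $m'$ at rate $\lambda_e(y)=q_e\pi_{m'}(y-h_e)/\pi_m(y)$. By Eq. (S4), the time derivative of the joint density $p_m\pi_m$ is $\pi_m$ times the net flux of the memory chain into $m$. This flux is zero, so the joint density is stationary.

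Compare the actions with those of a state-blind controller having drift $-\beta_m$ and rates $q_e$. The relative entropy rate is the $p$-average of

$$\frac{\langle(2\theta_m\pi_m'/\pi_m+v_m)^2\rangle_{\pi_m}}{4\theta_m}+\sum_eq_eD_{\rm KL}(e^{h_ez}\pi_{m'}\|\pi_m). \tag{S6}$$

On the other hand, multiplying Eq. (S4) by $-\ln\pi_m$ and integrating gives

$$\dot S_p[\pi_m]=\theta_m\!\int\frac{(\pi_m')^2}{\pi_m}+\int v_m\pi_m'+\sum_eq_e\big(D_{\rm KL}(e^{h_ez}\pi_{m'}\|\pi_m)+S[\pi_{m'}]-S[\pi_m]\big).$$

The entropy differences average to zero. The average of Eq. (S6) is therefore the right-hand side of Eq. (S5).

We next discretize time. Each derivative of $F^c_m$ and $\lambda_e$ is $O(e^{C|y|})$. Cut these coefficients off at $|y|\sim(\ln(1/\tau))^{2/3}$. They and their derivatives are then $\tau^{-o(1)}$, and the discarded fluxes are smaller than every power of $\tau$.

At each step, tentatively perform transition $e$ with probability $\tau\lambda_e$. If no transition is chosen, add a Gaussian of mean $\tau F^c_m$ and variance $2\theta_m\tau$.

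The passive semigroup contracts $L^1$, so it sends $\pi_m$ to $\pi_m+\tau L^*\pi_m+O(\tau^2)$ in $L^1$. Taylor expansion of the control step then shows that a full cycle returns the joint law $p_m\pi_m$ to itself up to a total variation error $\varepsilon=O(\tau^{3/2})$.

Remove this error by rejecting the surplus probability. Replace each rejected outcome by an independent draw of position and memory from the normalized deficit. The post-control law is now exactly $p_m\pi_m$. This defines a stationary protocol with the stated limiting error.

Let the message $\mathsf M_k$ record the tentative step, the rejection flag, and any replacement action and memory. The replacement draw has density and second moment $O(1/\varepsilon)$. The old state also has second moment $O(1/\varepsilon)$ conditional on rejection. The Gaussian upper bound on entropy therefore shows that a replacement action carries $O(\ln(1/\varepsilon))$ information.

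Including the flag, rejection thus costs $O(\varepsilon\ln(1/\varepsilon))=o(\tau)$ per step. Comparison with the state-blind controller bounds $I[\mathsf M_k;x_k\mid m_{k-1}]/\tau$ by the average of Eq. (S6), plus $o(1)$.

Finally, let $\Xi$ contain the whole past before action $0$, together with all future passive noise. The states $x_{\le k}$ are functions of $\Xi$ and $x^c_{<k}$. Over $j$ steps, the chain rule gives

$$
\begin{aligned}
j\tau\dot I&\le I[\Xi;x^c_0,\dots,x^c_{j-1}\mid x^c_{<0}]\\
&\le I[\Xi;m_{-1},\mathsf M_0,\dots,\mathsf M_{j-1}]\\
&\le S[p]+jI[\mathsf M_0;x_0\mid m_{-1}].
\end{aligned}
$$

Dividing by $j$ and letting $j\to\infty$ completes the proof. ∎

## IV. Constructing the Optimal Protocols

Here we prove the upper bounds. Put $\tilde\rho=\chi(y/\ell)\rho$. For $j\ge1$ and $|h|\le1$, both $e^{hz}z^j\rho$ and $e^{hz}z^j\tilde\rho$ are bounded in $\|\cdot\|_*$. Their difference is smaller than every power of $\sigma$. We may therefore Taylor expand $e^{hz}$, and all remainders in such expansions refer to this norm.

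Each density below differs from $\rho$ by small multiples of $z^j\tilde\rho$ with $j\ge3$. It is therefore normalized, has the same second moment as $\rho$, and has ratio to $\rho$ tending uniformly to $1$. The diffusivities $\theta_m$ will stay bounded below. By Lemma 2 and Eq. (S1), the scaled gap is at most

$$\sum_mp_m\mathcal D[\pi_m]+C\max_m\|(v_m\pi_m)'\|_*^2. \tag{S7}$$

To meet the error constraint exactly, apply the construction at $s'<s$ and let $s'\uparrow s$. This is legitimate because $\dot S_{\min}$ is convex, and hence continuous.

### A. A leaky integrator for $n\ge1$

The construction needs only $\Delta_0,\dots,\Delta_{n-1}>0$, so for now $A$ may have either sign. Fix $0<\kappa_0<1$ and $\eta,k>0$ with

$$\kappa_0[4(n+2)\eta-Bk\eta^2]>A. \tag{S8}$$

Take a large constant $M$. The memory $w$ ranges over a uniform grid in $[-M,M]$ containing $0$ and $\pm M$, with spacing $a\le\sigma^{N+3}$. Put $\kappa(w)=\kappa_0(1-w^2/M^2)$ and $h_0=\sigma a/\eta$. The memory has two kinds of transitions:

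- It moves $w\to w\mp a$, with displacement $\pm h_0$, at rate $\kappa/h_0^2$ for each sign.
- It takes one step toward $0$, with no displacement, at rate $k|w|/(\sigma^2a)$.

On quadratic polynomials, the memory generator is $\sigma^{-2}(\mathcal A+O(a))$, where $\mathcal A=\eta^2\kappa\,\partial_w^2-kw\,\partial_w$. The stationary mean of $w^2$ therefore tends to

$$V=\frac{\kappa_0\eta^2}{k+\kappa_0\eta^2/M^2}.$$

For a fixed quadratic $\varphi$, chosen below, set

$$\pi_w=\rho+\Big[\sigma^{N+2}w\frac{z^N}{N!}+\sigma^{N+3}\varphi(w)\frac{z^{N+1}}{(N+1)!}\Big]\tilde\rho. \tag{S9}$$

The memory transitions contribute to Eq. (S4) the amount

$$\kappa z^2\pi_w-\frac{2\kappa\eta}{\sigma}z\,\partial_w\pi_w+\sigma^{-2}\mathcal A\pi_w+O(\sigma^{N+3}).$$

Since $\pi_w-\rho$ is of order $\sigma^{N+2}$, Lemma 1 gives

$$L^*\pi_w=\Big(m_1z+\frac{m_2}2z^2\Big)\pi_w+\sum_{j=3}^{N+2}\frac{m_j}{j!}z^j\rho+O(\sigma^{N+3}).$$

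Apart from drift and diffusion, it remains to supply $\sum_{j=3}^{N+2}\nu_j\sigma^jz^j\rho/j!$. Here $\nu_j=m_j/\sigma^j$ for $j<N$, and

$$
\begin{aligned}
\nu_N&=m_N/\sigma^N+kw,\\
\nu_{N+1}&=m_{N+1}/\sigma^{N+1}+4(n+2)\eta\kappa-\mathcal A\varphi,\\
\nu_{N+2}&=m_{N+2}/\sigma^{N+2}+2(N+2)\eta\kappa\varphi'.
\end{aligned}
$$

We now show that these are moments of a positive measure. Let $\mu$ be the linear functional with $\mu(u^j)=\mu_j$. Let $P$ and $Q$ be the monic orthogonal polynomials of degrees $n$ and $n-1$ for $\mu(u^4\,\cdot)$. They satisfy

$$\mu\big(u^4(P+\xi Q)^2\big)=-A+\xi^2/B. \tag{S10}$$

As $\sigma\to0$, the leading $n\times n$ block of $[\nu_{i+j+4}]_{i,j=0}^n$ has a positive definite limit. The Schur complement is the minimum of the quadratic form over monic polynomials of degree $n$. By orthogonality and Eq. (S10), it tends to

$$-A+\min_\xi\big(\xi^2/B+2kw\xi\big)+\mathrm{const}\cdot w+4(n+2)\eta\kappa-\mathcal A\varphi.$$

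The minimum equals $-Bk^2w^2$. The operator $\mathcal A$ maps quadratics onto the span of $w$ and $w^2-V$. We can therefore choose $\varphi$ so that the limit is the constant

$$-A-Bk^2V+4(n+2)\eta\kappa_0(1-V/M^2).$$

By Eq. (S8), this is positive for large $M$. Choosing a large constant $\nu_2$ then makes $[\nu_{i+j+2}]_{i,j=0}^{n+1}$ uniformly positive definite.

We use Gauss quadrature in the following form [14]. If this matrix is positive definite, then $\nu_2,\dots,\nu_{2n+5}$ are the moments of orders $0,\dots,2n+3$ of a positive measure with $n+2$ atoms. The atoms are the eigenvalues of the pencil $([\nu_{i+j+3}],[\nu_{i+j+2}])$, so here they are uniformly bounded.

For each atom $u\ne0$ of weight $\lambda$, add a displacement $\sigma u$ at rate $\lambda/u^2$, with no change of memory. Compensate its mean by a drift. Treat an atom at zero as added diffusion. These moves contribute

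$$\tfrac12\nu_2\sigma^2z^2\pi_w+\sum_{j=3}^{N+2}\nu_j\sigma^jz^j\rho/j!+O(\sigma^{N+3}).$$

Complete the walk with drift $m_1$ and diffusivity $m_2/2-\kappa-\nu_2\sigma^2/2\ge1-\kappa_0-o(1)$. The residual in Eq. (S4) is then $O(\sigma^{N+3})$.

The limit of $T_N$ is the Hermite polynomial $\mathrm{He}_N$, whose derivative has Gaussian mean square $N^2(N-1)!$. Equations (S1), (S7), and (S9) thus bound the scaled gap by

$$\sigma^{2N+4}\big(V/(N-1)!+o(1)\big).$$

Now let $A\ge0$ and take any $A'>A$. Choose $\eta=A'/[3(n+2)]$ and $k=A'/(3B\eta^2)$. The bracket in Eq. (S8) equals $A'$, so that condition holds for $\kappa_0$ near $1$. Moreover,

$$V\le\frac{\eta^2}{k}=\frac{BA'^3}{27(n+2)^4}.$$

Letting $A'\downarrow A$ proves the upper bound for $n\ge1$.

If every determinant is positive, use one memory state with density $\rho$. Apply the quadrature step with $\nu_j=m_j/\sigma^j$ for $3\le j\le N+2$, where $n$ is arbitrary. The scaled gap is $O(\sigma^{2N+6})$ for every $N$. Since Eq. (8) makes the gap nonnegative, this proves the last assertion of the theorem.

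### B. An additional bit for $n=0$

Fix a small $\epsilon>0$ and put

$$h_1^2=\frac{(A+\epsilon)\sigma^4}{6(1-2\epsilon)},\qquad q=\frac{2(1-2\epsilon)}{h_1^2}.$$

Add a memory bit $b=\pm1$ that flips at rate $q$, with displacement $bh_1$ and a compensating drift. Write $\zeta=bh_1z$ and take

$$\pi_{b,w}=\pi_w+\tfrac1{12}\zeta^3\tilde\rho,$$

where $\pi_w$ has the form (S9) with $N$ replaced by $5$. The bit contributes

$$q\big(e^\zeta\pi_{-b,w}-\pi_{b,w}-\zeta\pi_{b,w}\big)=(1-2\epsilon)z^2\pi_{b,w}-q\big(\tfrac18\zeta^4+\tfrac3{40}\zeta^5\big)\rho+O(\sigma^8).$$

The cubic terms have cancelled. The bit supplies a fourth moment $-3qh_1^4=-(A+\epsilon)\sigma^4$ and a fifth moment $O(\sigma^6)$.

What remains to be supplied has diffusivity $2\epsilon+o(1)$ and limiting scaled moments $(\mu_3,\epsilon,\mu_5,\mu_6,\mu_7)$. Its first Hankel determinant is $\epsilon>0$. Apply Sec. IV A to these moments, with index $1$ and $\kappa_0=\epsilon$. Condition (S8) holds on taking $\eta$ large and then $k$ small.

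The function $\varphi$ depends only on the limiting moments, so it is independent of $b$. The quadrature measure may depend on $b$.

Since $\pi_{b,w}-\rho$ is of order $\sigma^6$, the residual is $O(\sigma^7)$. The integrator changes the density only at order $\sigma^7$. Equation (S7) therefore bounds the scaled gap by

$$\frac{h_1^6}{8}(1+o(1))=\frac{(A+\epsilon)^3+o(1)}{1728(1-2\epsilon)^3}\,\sigma^{12}.$$

Letting $\epsilon\to0$ completes the upper bounds.

## V. The Matching Lower Bound

By Eqs. (8) and (S1), the scaled excess of any admissible protocol is at least $\overline{\mathcal D[\pi_t]}$. This settles the case $A=0$, so assume $A>0$. For a belief $\pi$, put

$$d=\sqrt{\mathcal D[\pi]}+\sigma^{4N},\qquad K=d/\omega.$$

For each small $\epsilon>0$, we construct a family $\mathcal F$ for which $\Gamma=\langle Lf\rangle_\pi$ obeys, at every minimizer,

$$\frac{\Gamma}{\sigma^{N+1}}\le\frac A3\Big(\frac{K^2}{C_n}-1\Big)+(C\epsilon+o(1))(1+K^2). \tag{S11}$$

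The estimate is uniform in $\pi$, and this $C$ is independent of $\epsilon$. Averaging and using Eq. (9) gives $\overline{K^2}\ge C_n-O(\epsilon)-o(1)$, which is the required lower bound.

Equation (S11) holds automatically in any range where $K\to\infty$ and $\Gamma/\sigma^{N+1}\le o(K^2)$. We call such a range *negligible*.

### A. Polynomial test functions

Let $R_j$ be the monic Appell polynomials defined by $\langle R_j(\cdot+h)\rangle_\rho=h^j$. They tend to the Hermite polynomials. For a polynomial $g=\sum_jg_jh^j$, put

$$\hat g=\sum_jg_jR_j,\qquad f_g=1+\chi(y/\ell)(\hat g-1).$$

Then $\hat g(y+h)=\sum_jg^{[j]}(h)R_j(y)$.

Below, $g$ ranges over a compact family of monic polynomials of the even degree $N+1$. Their coefficients are uniformly bounded, and one member has $g(0)=0$. Let $\mathcal F$ consist of all translates of the $f_g$ and the constant $1$. We must minimize

$$J(h,g)=\langle f_g(\cdot+h)\rangle_\pi.$$

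Every minimizer $f\in\mathcal F$ satisfies $\langle f'\rangle_\pi=0$. We may therefore subtract any constant from $F_\sigma$ when computing $\Gamma$. Subtracting $F_\sigma(-h)$ and using Eq. (1) gives

$$|\Gamma|\le\ell^C(1+\langle y^2\rangle_\pi)\le\ell^C(1+d^2).$$

The range $d>\sigma$ is thus negligible. From now on, $d\le\sigma$.

The spectral gap gives $\|\sqrt\pi-\psi\|_2\le d$. Hence $\|\pi-\rho\|_1\le2d$ and $\pi(|y|>\ell/4)\le Cd^2$. Each $f_g$ is bounded below by $-C$, and is at least $1$ outside a fixed interval. Thus $J\ge1/2$ for $|h|\ge\ell/2$, while $\min J\le o(1)$. All minimizers therefore have $|h|<\ell/2$.

Put $\delta_j=\int_{|y|\le\ell/2}R_j\pi$. For $|h|\le\ell/2$,

$$J=g(h)+\sum_{j\ge1}\delta_jg^{[j]}(h)+O(\ell^Cd^2). \tag{S12}$$

The same error bound holds after one differentiation in $h$ or in a coefficient of $g$. At a minimizer, subtracting $m_1$ from $F_\sigma$ and using Lemma 1 gives

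$$\Gamma=\sum_{j\ge2}m_jg^{[j]}(h)+O(\ell^Cd). \tag{S13}$$

For $j\ge1$ we have $R_j\psi\perp\psi$ and $\delta_j=2\langle R_j\psi,\sqrt\pi\rangle+O(\ell^Cd^2)$. Resolvent convergence gives $\langle R_j\psi,(H-E)^{-1}R_j\psi\rangle\to j!/(4j)$. By the Cauchy–Schwarz inequality and Eq. (S1),

$$\delta_j^2\le\big((j-1)!+o(1)\big)d^2. \tag{S14}$$

### B. The case $n=0$

Take $\alpha=A\sigma^4/3$ and

$$g(h)=(h^2-v)^2+\epsilon v^2+\alpha h^2,\qquad|v|\le1.$$

Here $g\ge c(h^4+v^2)$, and $J-g$ has gradient $O(\ell^Cd)$. Comparing a minimizer with $(h,v)=(0,0)$ gives $h^2+|v|\le\ell^Cd^{2/3}$. Equation (S13) reads

$$\Gamma=m_4+4m_3h+m_2(6h^2-2v+\alpha)+O(\ell^Cd).$$

For $d\ge\sigma^5$, this is at most $\ell^Cd^{2/3}=o(d^2/\sigma^8)$. That range is negligible.

For $d\le\sigma^5$, the first-order conditions from Eq. (S12) are

$$(1+\epsilon)v=h^2+O(d),\qquad 4h(h^2-v)+2\alpha h+4\delta_3=o(d).$$

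They imply $2\alpha|h|\le4|\delta_3|+o(d)$. By Eq. (S14), $h^2\le(72+o(1))\sigma^4K^2/A^2$. Also, $6h^2-2v\le(4+2\epsilon)h^2+O(d)$. Therefore

$$\frac\Gamma{\sigma^4}\le-\frac A3+\frac{576}{A^2}K^2+(C\epsilon+o(1))(1+K^2),$$

which is Eq. (S11).

### C. The case $n\ge1$

Put $u=h/\sigma$. For $|\xi|\le\sigma^{-1/4}$ and $|r|\le\epsilon/2$, define

$$G=u^4\big[(P+\xi Q)^2+\epsilon(1+\xi^2)(1+u^2)^{n-1}+ru^{2n-2}\big],$$

with $P,Q$ as in Eq. (S10). Write $X=1+|\xi|$. Using the $\epsilon$ term for $|u|\le CX$ and the square for larger $|u|$ gives

$$G\ge c(X^2u^4+u^{N+1}).$$

The two highest nonconstant derivatives of $G$ in $u$ have the form

$$G^{[N]}=2Z+\mathrm{const},\qquad G^{[N-1]}=Y+\Omega(Z).$$

Here $Z=\xi+(n+2)u$ and $\Omega$ is quadratic. The difference $Y-r$ is $u$ times an affine function of $(u,\xi)$. Our family is

$$g(h)=\sigma^{N+1}\tilde g(u),\qquad \tilde g=G+\sigma^2[U(Z)+\epsilon Y^2],$$

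where

$$U(Z)=\alpha Z^2+\epsilon Z^4,\qquad\alpha=\frac A{3(n+2)^2}.$$

The penalties let a minimizer respond to $\delta_N$ and $\delta_{N-1}$ by changing $\xi$ and $r$, while keeping $u$ near zero. Equation (S13) becomes

$$\tilde\Gamma\equiv\frac\Gamma{\sigma^{N+1}}=\sum_{j\ge2}\frac{m_j}{\sigma^j}\tilde g^{[j]}(u)+o(K). \tag{S15}$$

*Large $K$.* Compare a minimizer with $u=0$ at the same $(\xi,r)$. Using $|\partial_h(J-g)|\le\ell^Cd$ and convexity of the penalties in $Z$ and $Y$, we obtain

$$G\le\ell^C\sigma^2\big[(K+X^3)|u|+u^2\big].$$

If $|u|\ge1$, then $|u|^N\le\ell^C\sigma^2K$, so $K\ge\ell^{-C}\sigma^{-2}$. It follows that

$$\tilde\Gamma\le C\sigma^{-2}X^2|u|^N+o(K)\le\ell^C\sigma^{-1/2}K=o(K^2).$$

If $|u|\le1$, then

$$X^2|u|^3\le\ell^C\sigma^2(K+X^3). \tag{S16}$$

Consequently,

$$\tilde\Gamma\le CX^2(1+u^2/\sigma^2)+o(K)\le\ell^C\big(\sigma^{-5/6}K^{2/3}+\sigma^{-4/3}\big)+o(K).$$

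The range $K\ge\sigma^{-7/10}$ is therefore negligible.

*Locating the minimizer.* Suppose now that $K\le\sigma^{-7/10}$. Equation (S16) gives $|u|\le\sigma^{2/5}$, so $Y=r+o(1)$. Put $w=\delta_N/\sigma^{N+2}$. Since $\delta_j/\sigma^j=O(K\sigma^{N+2-j})$, Eq. (S12) gives

$$\tilde J\equiv\frac J{\sigma^{N+1}}=G+\sigma^2[U(Z)+2wZ+\epsilon Y^2]+\frac{\delta_{N-1}}{\sigma^{N-1}}[Y+\Omega(Z)]+\mathcal E,$$

where $|\nabla_{u,\xi,r}\mathcal E|\le CK\sigma^4X^2$. We use the first-order conditions in three steps.

First, $\partial_\xi G=O(Xu^4)$. Together with Eq. (S16), this gives

$$\sigma^{-2}\partial_\xi\tilde J=U'(\xi)+2w+o(K+X^3).$$

At a minimizer $\xi\,\partial_\xi\tilde J\le0$, which forces $X^3\le C(1+K)$. Thus $\xi$ is interior to its interval, and the derivative vanishes. Since $|U'(\xi)|\ge2\alpha|\xi|$,

$$\alpha|\xi|\le|w|+o(1+K). \tag{S17}$$

Second, differentiate along $\partial_u-(n+2)\partial_\xi$, which fixes $Z$. For small $u$ we have $|\partial_uG|\ge cX^2|u|^3$, while the other terms are $O(Xu^4+\sigma^2X)$. Hence $|u|^3\le C\sigma^2$. Because $N-1\ge4$, it follows that $\sigma^{-2}\partial_r\tilde J=2\epsilon r+o(1)$. Thus $r$ is also interior.

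Third, add an $O(X)$ multiple of $\partial_r$ to the preceding direction, so that both $Z$ and $Y$ are fixed. Only $G$ and $\mathcal E$ then vary, and we obtain $X^2|u|^3\le CK\sigma^4X^3$. Therefore

$$\frac{X^2u^2}{\sigma^2}\le C\sigma^{2/3}(1+K)^{14/9}=o(1+K^2). \tag{S18}$$

*Evaluating the rate.* By Eq. (S18), the $j=2$ term of Eq. (S15) equals

$$2\alpha(n+2)^2+O(\epsilon X^2)+o(1+K^2).$$

By Eq. (S10), the terms with $j\ge3$ sum to

$$\mu(G)+o(1+K^2)=-A+\xi^2/B+O(\epsilon X^2)+o(1+K^2).$$

The constants in $O(\epsilon X^2)$ do not depend on $\epsilon$. Equations (S14) and (S17) give $\xi^2\le(N-1)!\,K^2/\alpha^2+o(1+K^2)$. Adding the two contributions,

$$\tilde\Gamma\le-\frac A3+\frac{(N-1)!}{B\alpha^2}K^2+(C\epsilon+o(1))(1+K^2).$$

Since $(N-1)!/(B\alpha^2)=A/(3C_n)$, this is Eq. (S11). The lower bounds match the upper bounds of Sec. IV, which proves the theorem. ∎
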